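\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Crit}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tP}{\tilde\Phi}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Sharp Convergence Condition for Nonconvex\\
Online Feedback Optimization without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Feedback Optimization (OFO) regulates a stable plant by running a
gradient flow on measured outputs. Bianchi and D\"orfler gave a condition under
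which this controller is stabilizing for every gain. However, their condition
forces the steady-state cost to have a single critical point. We prove a
strictly more general theorem, which allows many critical points and
time-varying gains. The idea is to evaluate the robustness of the algorithm on
closed curves only. This assigns a threshold $\kappa^\star$ to the steady-state
cost. Suppose that the plant is exponentially stable, and that the critical set
and the trajectories of the gradient flow are bounded. If the gain $\eta$ from
input oscillations to gradient errors is below $\kappa^\star$, then every
solution converges to a critical point, however fast the controller is. For any
$\eta>\kappa^\star$, some linear plant and cost with the same steady-state cost
have a periodic solution. If there are $N$ critical points and a gradient
inequality holds with constant $\mu$, then $\kappa^\star\ge 2\mu/(5N)$ in any
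dimension. For odd $N$, this bound is optimal up to the factor $5/2$.
\end{abstract}

\noindent\emph{Keywords:} online feedback optimization, timescale separation,
nonconvex optimization, small-gain theorems

\section{Introduction}

Online Feedback Optimization (OFO) \cite{survey} seeks the best steady state of
a plant by placing an optimization algorithm in the control loop. Measurements
take the place of model evaluations, so the controller needs only the
steady-state sensitivity of the plant, and it rejects unknown constant
disturbances. The price is that the algorithm receives a wrong gradient while
the plant is in a transient.

The literature deals with this error in three ways. The first is to make the
controller much slower than the plant
\cite{menta,hauswirth,colombino,cothren,carnevale}. This covers nonconvex costs
\cite{menta,hauswirth}, but limits the speed of response. The second is to
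change the controller, for instance by adding an estimator built on a dynamic
model of a linear plant \cite{yousefi}, or by using nonsmooth fixed-time
gradient feedback \cite{fixedtime}. The third, which we follow, is to find
conditions under which the plain gradient controller works for \emph{every}
gain.

The closest results of the third kind are due to Bianchi and D\"orfler. In
\cite[Thm.~1]{BD}, they prove global exponential stability for all gains from a
dominance condition between two Lyapunov functions. In \cite{BDmono}, they prove
convergence for monotone plants under a steady-state small-gain condition. Both
conditions imply that the problem has exactly one critical point, so neither
applies to a double-well cost, even if the coupling with the plant is
arbitrarily weak. General nonconvex costs are singled out as a difficulty in
\cite[Sec.~3.3]{BD}, and multiple critical points are left open in
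\cite[Rem.~2]{BDmono}. We therefore ask how much coupling a nonconvex problem
can tolerate if the gain is to remain arbitrary.

\emph{Contributions}: We answer this question for problems whose critical set
and gradient-flow trajectories are bounded.
\begin{itemize}
\item We give a small-gain condition under which all solutions converge to
critical points, for any time-varying gain bounded away from zero
(Theorem~\ref{th:main}). The rate is exponential under a local error bound. The
theorem contains \cite[Thm.~1]{BD} (Proposition~\ref{prop:BD}), and is strictly
more general even when the critical point is unique (Section~\ref{sec:ex1}).
\item For exponentially stable plants, one instance of the condition reads
$\eta<\kappa^\star$. Here $\eta$ is the gain from input oscillations to
gradient errors, and $\kappa^\star$ depends on the steady-state cost alone. For
smooth data and any constant gain, almost every solution then converges to a
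local minimizer (Theorem~\ref{th:suff}).
\item For no steady-state cost can $\kappa^\star$ be replaced by a larger
number, even if only linear plants are allowed (Theorem~\ref{th:nec}).
\item We compute $\kappa^\star$ for scalar inputs. For $N$ critical points in
any dimension, we prove $\kappa^\star\ge2\mu/(5N)$ under a gradient inequality
with constant $\mu$, and we show that the order $1/N$ is optimal
(Theorem~\ref{th:N}).
\end{itemize}

Applying a small-gain argument to the amplitude of a signal, rather than to its
distance from an equilibrium, is Sontag's principle of Cauchy gains
\cite{cauchy}; Step~2 in the proof of Theorem~\ref{th:main} is a version of it.
What we add are boundedness, rates, and the exact gain of a nonconvex gradient
flow. The role of closed curves is familiar from the theory of control sets and
chain recurrence \cite{CK}. Robustness of perturbed gradient methods is studied
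in \cite{sontagPL,tadic}, and that of multistable systems in \cite{AE,FA}. These
works estimate the distance from critical or invariant sets, whereas we must
bound the size of an oscillation that may visit many critical points. A
different small-gain test against oscillations, based on $2$-contraction, is
given in \cite{twocontr}.

Section~\ref{sec:setup} describes the closed loop, and Section~\ref{sec:main}
contains the general theorem. Section~\ref{sec:exact} derives the threshold and
its estimates. Input constraints and examples follow in
Sections~\ref{sec:constr} and~\ref{sec:ex}, and open questions in
Section~\ref{sec:concl}.

\subsection{Notation and preliminaries}

Norms are Euclidean, $\nabla$ denotes a gradient or a Jacobian, and
$z_+=\max\{z,0\}$. An interval $J$ has length $|J|$, and $u(J)$ is its image
under a curve $u$; we abbreviate $u([t,t'])$ as $u[t,t']$. The radius of a
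nonempty compact set $K\subset\R^m$ is $\rad K=\min_v\max_{u\in K}\|u-v\|$.
Clearly $\diam K\le2\rad K$, and Jung's theorem \cite{jung} gives
$\rad K\le\diam K/\sqrt2$. We also recall a consequence of the
Polyak--{\L}ojasiewicz (PL) inequality.

\begin{lemma}[see \cite{karimi}]\label{lem:PL}
Let $\varphi:\R^m\to\R$ have a locally Lipschitz gradient and a unique minimizer
$u^\star$. If $\|\nabla\varphi(u)\|^2\ge2\mu(\varphi(u)-\varphi(u^\star))$ for
all $u$, with $\mu>0$, then
$\varphi(u)-\varphi(u^\star)\ge\frac\mu2\|u-u^\star\|^2$ for all $u$.
\end{lemma}

Indeed, along the gradient flow, $\sqrt{\varphi-\varphi(u^\star)}$ decreases to
zero at a rate of at least $\sqrt{\mu/2}\,\|\dot u\|$.

\section{OFO with an arbitrary gain}\label{sec:setup}

We work in the setting of \cite{BD}. The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=g(x),
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^{n_y}$.

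\begin{assumption}\label{as:plant}
The maps $f$ and $g$ are locally Lipschitz. For each constant input $u$, the
plant has a globally asymptotically stable equilibrium $s(u)$. The map
$h=g\circ s$ is differentiable, with locally Lipschitz Jacobian.
\end{assumption}

Given a cost $\Phi(u,y)$, the goal is to minimize the \emph{steady-state cost}
$\tP(u)=\Phi(u,h(u))$. Let $\Crit=\{u:\nabla\tP(u)=0\}$ be its critical set.

\begin{assumption}\label{as:cost}
The cost $\Phi$ is differentiable, with locally Lipschitz gradient. The set
$\Crit$ is bounded, and each solution of $\dot u=-\nabla\tP(u)$ is bounded in
forward time.
\end{assumption}

The last property holds if $\tP$ has compact sublevel sets. By LaSalle's
principle, each solution of the gradient flow then approaches $\Crit$, which is
thus nonempty. The OFO controller and the plant form the closed loop
\begin{equation}\label{eq:cl}
\dot x=f(x,u),\qquad \dot u=\alpha(t)\,k(x,u),
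\end{equation}
where
\[
k(x,u)=-\nabla_u\Phi(u,g(x))-\nabla h(u)^\top\nabla_y\Phi(u,g(x)).
\]
The map $k$ is locally Lipschitz, and $k(s(u),u)=-\nabla\tP(u)$. We write
$\omega=(x,u)$. The equilibria of \eqref{eq:cl} are the points
$\omega_c=(s(c),c)$ with $c\in\Crit$.

We call a gain $\alpha(\cdot)$ \emph{admissible} if it is piecewise continuous
and
\[
\alpha_0:=\min\{1,\inf_{t\ge0}\alpha(t)\}>0.
\]
In particular, all positive constants are admissible. In the \emph{controller
time} $\sigma=\int_0^t\alpha$, the input obeys $du/d\sigma=k(x,u)$. An interval
$J$ lasts at least $\alpha_0|J|$ in controller time.

\section{Convergence without timescale separation}\label{sec:main}

\subsection{Main idea}

The dominance condition of \cite{BD} requires that small errors keep the
algorithm close to one fixed point. This fails near a saddle, where an
arbitrarily small error can start a long descent. A descent, however, cannot
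repeat unless the input climbs back. What matters for convergence is therefore
the error needed to drive the algorithm around a closed curve.

Let $G:\R^m\to\R^m$ be locally Lipschitz. The \emph{defect} of a Lipschitz curve
$u:[0,T]\to\R^m$ is $\esssup_t\|\dot u+G(u)\|$. The curve is a \emph{loop} if
$u(0)=u(T)$. We define the \emph{loop modulus}
\begin{equation}\label{eq:kappa}
\kappa(G)=\inf\left\{\frac{\esssup_t\|\dot u+G(u)\|}{\rad u[0,T]}\;:\;
T>0,\ u\text{ is a nonconstant loop on }[0,T]\right\},
\end{equation}
and we set $\kappa^\star=\kappa(\nabla\tP)$. The next lemma shows that the same
constant governs curves that are only nearly closed.

\begin{lemma}\label{lem:close}
For each bounded set $\B\subset\R^m$ there is $M_\B>0$ such that any Lipschitz
curve $u:[0,T]\to\R^m$ with $T\ge1$, endpoints in $\B$, and defect at most
$\delta$ satisfies
\[
\kappa(G)\rad u[0,T]\le\delta+M_\B\|u(T)-u(0)\|.
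\]
If $G$ is globally Lipschitz, $M_\B$ can be chosen independent of $\B$.
\end{lemma}

\begin{proof}
Let $\B$ lie in the ball of radius $R$ about the origin. Let $\bar G$ and
$\Lambda$ be a bound and a Lipschitz constant for $G$ on the ball of radius
$3R+1$, and let $p=u(T)-u(0)$.

If $\delta>\bar G$, return from $u(T)$ to $u(0)$ along a segment, at speed
$\delta-\bar G$. The resulting loop has defect at most $\delta$, which proves
the claim.

If $\delta\le\bar G$, the speed of $u$ in the larger ball is at most $2\bar G$.
Hence $\|u(t)-u(0)\|\le1$ for $t\le t_1:=1/(1+2\bar G)$. The curve
$\hat u(t)=u(t)+(1-t/t_1)_+\,p$ is then a loop with defect at most
$\delta+(1/t_1+\Lambda)\|p\|$. Moreover, $\rad u[0,T]\le\rad\hat u[0,T]+\|p\|$.
So we can take $M_\B=\kappa(G)+1/t_1+\Lambda$.

If $G$ is globally Lipschitz, the second construction works with $t_1=1$ for
every $\delta$ and $\B$.
\end{proof}

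\subsection{Main result}

We state our condition for general measures of error and amplitude, so that it
covers both Lemma~\ref{lem:close} and the Lyapunov functions of \cite{BD}. A
\emph{gauge} consists of three objects:
\begin{itemize}
\item a function $a:\R^n\times\R^m\to\R_{\ge0}$, which measures the error fed to
the algorithm;
\item a function $\rho$ from nonempty compact subsets of $\R^m$ to $\R_{\ge0}$,
nondecreasing under inclusion, which measures the amplitude of the input;
\item a continuous map $\Theta$ from $\R^m$ to a Euclidean space, which is used
to compare the endpoints of a curve.
\end{itemize}
We put $b(\omega)=a(\omega)+\|x-s(u)\|$, and require that, for some $M\ge1$ and
all $c\in\Crit$, $K$ and $\omega$,
\begin{equation}\label{eq:gauge}
\begin{gathered}
\diam K\le M\rho(K),\qquad \rho(K)\le M\max_{u\in K}\|u-c\|,\\
b(\omega)+\|\Theta(u)-\Theta(c)\|\le M\|\omega-\omega_c\|.
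\end{gathered}
\end{equation}
Taking $x=s(c)$ gives $\|s(u)-s(c)\|\le M\|u-c\|$, and therefore
\begin{equation}\label{eq:E}
\|\omega-\omega_c\|\le b(\omega)+(M+1)\|u-c\|.
\end{equation}
The example to keep in mind is $a=\|k+\nabla\tP\|$, $\rho=\rad$, $\Theta(u)=u$.

A \emph{path} of the algorithm is a pair $\omega=(x,u)$ of functions on $[0,T]$
such that $u$ is Lipschitz and $\dot u=k(x,u)$ almost everywhere. The function
$x$ is arbitrary. In particular, solutions of \eqref{eq:cl} are paths in
controller time.

\begin{assumption}\label{as:core}
There are a gauge and constants $\lambda,\kappa>0$, $\eta\ge0$ such that, after
enlarging $M$ if necessary, the following hold.
\begin{itemize}
\item[(i)] \emph{Plant gain}: along every solution of \eqref{eq:plant} with a
continuous input,
\begin{align*}
a(\omega(t))&\le Me^{-\lambda t}b(\omega(0))+\eta\,\rho(u[0,t]),\\
b(\omega(t))&\le Me^{-\lambda t}b(\omega(0))+M\rho(u[0,t]).
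\end{align*}
\item[(ii)] \emph{Algorithm gain on loops}: for each bounded $\B\subset\R^m$
there is $M_\B>0$ such that every path with $T\ge1$ and $u(0),u(T)\in\B$
satisfies
\[
\kappa\,\rho(u[0,T])\le\sup_{t\in[0,T]}a(\omega(t))
+M_\B\|\Theta(u(T))-\Theta(u(0))\|.
\]
\item[(iii)] \emph{Dominance}: $\eta<\kappa$.
\end{itemize}
\end{assumption}

The constants $M$ and $M_\B$ may be arbitrarily large. Changing the time
constant of the plant affects only $\lambda$, which does not appear in (iii).

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:plant}, \ref{as:cost} and~\ref{as:core} hold, and let
the gain be admissible.
\begin{itemize}
\item[(a)] Every solution of \eqref{eq:cl} exists for all $t\ge0$ and converges
to $\omega_c$ for some $c\in\Crit$.
\item[(b)] Suppose that $c\in\Crit$ satisfies the error bound
$\|u-c\|\le M'\|\nabla\tP(u)\|$ for some $M'$ and all $u$ near $c$. Then there
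is $\tau>0$, independent of the gain, such that
$\|\omega(t)-\omega_c\|=O(e^{-\tau\alpha_0t})$ for each solution converging to
$\omega_c$.
\item[(c)] Suppose that $\Crit=\{u^\star\}$, that $M_\B$ is independent of
$\B$, and that, for some $M',\lambda'>0$, all paths satisfy
\begin{equation}\label{eq:finite}
\|u(T)-u^\star\|\le M'e^{-\lambda'T}\|u(0)-u^\star\|
+M'\sup_{t\in[0,T]}a(\omega(t)).
\end{equation}
Then $u^\star$ is the unique minimizer of $\tP$. Moreover, there are $C,\tau>0$,
independent of the gain, such that all solutions satisfy
\begin{equation}\label{eq:GES}
\|\omega(t)-\omega_{u^\star}\|\le
Ce^{-\tau\alpha_0t}\|\omega(0)-\omega_{u^\star}\|,\qquad t\ge0.
\end{equation}
\end{itemize}
\end{theorem}

Note that $M'$ in \eqref{eq:finite} need not be small.

\begin{proof}
Throughout, (i) and (ii) refer to Assumption~\ref{as:core}.

\emph{Step 1: boundedness.} Applying (i) to a constant solution and letting
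$t\to\infty$ gives $a(s(u),u)\le\eta\rho(\{u\})$ for all $u$.

Take a solution of \eqref{eq:cl} on $[0,T]$, viewed as a path. Continue it by
the gradient flow of $\tP$, with $x=s(u)$, for at least one time unit. Stop at a
point $v$ within distance $1$ of $\Crit$. Let $K$ be the range of the input on
the extended path. On both of its parts, $a\le Mb(\omega(0))+\eta\rho(K)$. Let
$\B$ consist of $u(0)$ and the points within distance $1$ of $\Crit$. By (ii),
\[
(\kappa-\eta)\rho(K)\le Mb(\omega(0))+M_\B\|\Theta(v)-\Theta(u(0))\|.
\]
The right-hand side is bounded independently of $T$. Hence $u$ is bounded by
\eqref{eq:gauge}, $b(\omega)$ is bounded by (i), and $\omega$ is bounded by
\eqref{eq:E}. In particular, the solution exists for all $t\ge0$.

\emph{Step 2: convergence.} The function $r(t)=\sup_{t'\ge t}\rho(u[t,t'])$ is
finite and nonincreasing; let $r_\infty$ be its limit. Applying (i) from later
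and later initial times, we get
\[
\limsup_{t\to\infty}a(\omega(t))\le\eta r_\infty,\qquad
\limsup_{t\to\infty}b(\omega(t))\le Mr_\infty.
\]
Choose $t_j\to\infty$ such that $u(t_j)$ converges, say to $c$. Let $\B$ be the
range of $u$. Applying (ii) on $[t_j,t_l]$ and letting $l\to\infty$ yields
\[
\kappa r(t_j)\le\sup_{t\ge t_j}a(\omega(t))+M_\B\|\Theta(c)-\Theta(u(t_j))\|.
\]
As $j\to\infty$, this gives $\kappa r_\infty\le\eta r_\infty$, so $r_\infty=0$.
Thus $u(t)\to c$ and $b(\omega(t))\to0$. It follows that
$du/d\sigma=k(x,u)\to-\nabla\tP(c)$. Since $u$ is bounded and
$\sigma\to\infty$, we have $c\in\Crit$. Now \eqref{eq:E} proves (a).

\emph{Step 3: a bound on the tail.} Let $\omega(t)\to\omega_c$, and define
$R(t)=\sup_{t'\ge t}\|\omega(t')-\omega_c\|$. For (b), we consider only times at
which $R(t)\le1$ and the error bound holds on the ball of radius $R(t)$ about
$c$; we let $\B$ be the closed unit ball about $c$. For (c), we consider all
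$t\ge0$ and use the uniform constant $M_\B$. We may assume $R(t)>0$. All
constants below are independent of the gain and of the solution.

Apply (i) and (ii) on $[t,T]$, and let $T\to\infty$. Since $u(T)\to c$,
\[
(\kappa-\eta)r(t)\le Mb(\omega(t))+M_\B\|\Theta(c)-\Theta(u(t))\|
\le(M+M_\B)M\|\omega(t)-\omega_c\|.
\]
For $t'\ge t$, we have $\|u(t')-u(t)\|\le Mr(t)$ and
$b(\omega(t'))\le Mb(\omega(t))+Mr(t)$. By \eqref{eq:gauge} and \eqref{eq:E},
there is thus $C_0$ such that
\begin{equation}\label{eq:tail}
R(t)\le C_0\|\omega(t)-\omega_c\|.
\end{equation}

\emph{Step 4: an interval of small oscillation.} Fix $t$ and write $R=R(t)$. We
claim that, for any $\varepsilon>0$ and $L\ge1$, there is $L'$, independent of
$t$, such that $[t,t+L'/\alpha_0]$ contains a compact interval $J$ with
\begin{equation}\label{eq:window}
\alpha_0|J|\ge L,\qquad\rho(u(J))\le\varepsilon R,\qquad
b(\omega)\le\varepsilon R\ \text{ on }J.
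\end{equation}
Let $\varepsilon'>0$, and choose $t_0\ge0$ with
$M^2e^{-\lambda t_0}\le\varepsilon'$. After time $t$, $\Theta(u)$ stays in the
ball of radius $MR$ about $\Theta(c)$. Cover this ball by $n_0$ closed sets of
diameter at most $\varepsilon'R/M_\B$. By scaling, $n_0$ does not depend on $R$.

Suppose that $I\subset[t,\infty)$ is a compact interval with
$\rho(u(I))\le pR$ and $\alpha_0|I|\ge t_0+n_0$. Delete its first $t_0$ time
units. On the rest, $a\le(\varepsilon'+\eta p)R$ by (i). There, $\Theta(u)$
occupies one of the covering sets on a compact set of times of measure at least
$(|I|-t_0)/n_0$. Let $I'$ be the convex hull of that set of times. Then
\[
\alpha_0|I'|\ge\frac{\alpha_0|I|-t_0}{n_0}\ge1,\qquad
\rho(u(I'))\le\frac{\eta p+2\varepsilon'}{\kappa}R,
\]
where the last inequality is (ii) on $I'$.

Start from $I=[t,t+L'/\alpha_0]$, for which $p=M$ works, and repeat this $j$
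times. The resulting interval has
$p\le p_j:=M(\eta/\kappa)^j+2\varepsilon'/(\kappa-\eta)$. Delete its first $t_0$
time units and call the rest $J$. By (i), $b\le(\varepsilon'+Mp_j)R$ on $J$. Now
choose $j$ and $\varepsilon'$ so that $\varepsilon'+Mp_j\le\varepsilon$. Then
choose $L'$ so large that all $j$ rounds are possible and $\alpha_0|J|\ge L$.
This proves \eqref{eq:window}.

\emph{Step 5: rates.} For (b), take $L=1$, and let $t_1$ be the left endpoint of
$J$. Let $\Lambda$ be a Lipschitz constant for $k$ and $\nabla\tP$ within
distance $M+1$ of $\omega_c$ and $c$, respectively. On $J$, \eqref{eq:window}
gives
\[
\|u-u(t_1)\|\le M\varepsilon R,\qquad
\|du/d\sigma+\nabla\tP(u(t_1))\|\le\Lambda(1+M)\varepsilon R.
\]
Integrating over one unit of controller time and using the error bound, we get
\[
\|u(t_1)-c\|\le M'\|\nabla\tP(u(t_1))\|\le M'(M+\Lambda+\Lambda M)\varepsilon R.
\]
For (c), let $t_1$ be the right endpoint of $J$. Then \eqref{eq:finite} gives
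$\|u(t_1)-c\|\le M'(e^{-\lambda'L}+\varepsilon)R$.

In both cases, by \eqref{eq:E}, we can fix $\varepsilon$ and $L$ so that
$\|\omega(t_1)-\omega_c\|\le R/(2C_0)$. By \eqref{eq:tail},
\[
R(t+L'/\alpha_0)\le R(t_1)\le R(t)/2.
\]
This proves (b), with $\tau=(\ln2)/L'$. In case (c), the inequality holds from
$t=0$ on, so \eqref{eq:tail} gives \eqref{eq:GES} with $C=2C_0$. Finally, if
$\Crit=\{u^\star\}$, the gradient flow decreases $\tP$ and converges to
$u^\star$ from every point. So $u^\star$ is a minimizer, and no other point is
critical.
\end{proof}

\subsection{On Assumption~\ref{as:core}}

We first compare our condition with \cite[Asm.~3]{BD}. That assumption asks for
a critical point $u^\star$ and continuously differentiable functions $V_x$,
$V_u$. These must be bounded above and below by positive multiples of
$\|x-s(u^\star)\|^2$ and $\|u-u^\star\|^2$, respectively. For some positive
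$\mu_1,\mu_2,\theta_1,\theta_2$ and all $x,u$, they must satisfy
\begin{equation}\label{eq:BD}
\nabla V_x^\top f\le-\mu_1V_x+\theta_1V_u,\qquad
\nabla V_u^\top k\le-\mu_2V_u+\theta_2V_x,\qquad
\theta_1\theta_2<\mu_1\mu_2.
\end{equation}
In \cite{BD}, the last inequality is expressed through a weight $\xi$ with
$\theta_2/\mu_2<\xi<\mu_1/\theta_1$.

\begin{proposition}\label{prop:BD}
Let Assumption~\ref{as:plant} hold, let $\nabla\Phi$ be locally Lipschitz, and
let $V_x$, $V_u$ be as above. Then all hypotheses of Theorem~\ref{th:main}(c)
hold. Hence Theorem~\ref{th:main} implies \cite[Thm.~1]{BD}.
\end{proposition}

\begin{proof}
Take $a=\sqrt{V_x}$, $\Theta=\sqrt{V_u}$ and $\rho(K)=\max_K\Theta$. Let
$\eta=\sqrt{\theta_1/\mu_1}$ and $\kappa=\sqrt{\mu_2/\theta_2}$, so that
$\eta<\kappa$.

At $x=s(u)$, the first inequality in \eqref{eq:BD} gives
$V_x(s(u))\le\eta^2V_u(u)$. By the second, $V_u$ then decays exponentially along
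the gradient flow. So $\Crit=\{u^\star\}$ and Assumption~\ref{as:cost} holds.
The same bound on $V_x(s(u))$ shows that $b$ is at most a constant multiple of
$a+\Theta$. Together with the quadratic bounds, this gives \eqref{eq:gauge}.
Gr\"onwall's inequality yields
$a(\omega(t))\le e^{-\mu_1t/2}a(\omega(0))+\eta\rho(u[0,t])$, and both estimates
in Assumption~\ref{as:core}(i) follow.

For a path, write $\Theta_t=\Theta(u(t))$ and $\delta=\sup a/\kappa$, which we
may assume finite. Then
\[
\Theta_t^2\le e^{-\mu_2t}\Theta_0^2+(1-e^{-\mu_2t})\delta^2.
\]
This implies \eqref{eq:finite}, and also
$\rho(u[0,T])\le\max\{\Theta_0,\delta\}$. If $\Theta_0>\delta$ and $T\ge1$, then
\[
2\Theta_0(\Theta_0-\Theta_T)\ge\Theta_0^2-\Theta_T^2
\ge(1-e^{-\mu_2})\,\Theta_0(\Theta_0-\delta).
\]
So Assumption~\ref{as:core}(ii) holds with $M_\B=2\kappa/(1-e^{-\mu_2})$.
\end{proof}

We now turn to a gauge that favors no particular critical point. Define the
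\emph{gradient error} $d(\omega)=k(x,u)+\nabla\tP(u)$, which vanishes at steady
state.

\begin{assumption}[Transient gain $\eta$]\label{as:eta}
The map $s$ is Lipschitz. There are $M,\lambda>0$ such that
$\|d(\omega)\|\le M\|x-s(u)\|$ for all $\omega$ and, along every solution of
\eqref{eq:plant} with a continuous input,
\begin{align*}
\|d(\omega(t))\|&\le Me^{-\lambda t}\|x(0)-s(u(0))\|+\eta\rad u[0,t],\\
\|x(t)-s(u(t))\|&\le Me^{-\lambda t}\|x(0)-s(u(0))\|+M\rad u[0,t].
\end{align*}
\end{assumption}

This assumption follows from the usual hypotheses on the plant, as in
\cite[Asm.~4]{BD}, without the convexity required there.

\begin{proposition}\label{prop:eta}
Let Assumption~\ref{as:plant} hold. Let $f$ be $\ell_f$-Lipschitz in $u$, let
$g$ be $\ell_g$-Lipschitz, and let
$\nabla_u\Phi(u,y)+\nabla h(u)^\top\nabla_y\Phi(u,y)$ be $\ell_y$-Lipschitz in
$y$. Suppose that there are $c_3,d_3,\mu_3,\zeta_3>0$ and a function $W(x,v)$,
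continuously differentiable in $x$, such that, with $z=\|x-s(v)\|$,
\[
c_3z^2\le W\le d_3z^2,\qquad\nabla_xW^\top f(x,v)\le-\mu_3z^2,\qquad
\|\nabla_xW\|\le\zeta_3z
\]
for all $x,v$. Then Assumption~\ref{as:eta} holds with
\begin{equation}\label{eq:eta}
\eta=\frac{\ell_y\ell_g\ell_f\zeta_3}{\mu_3}\Bigl(1+\sqrt{d_3/c_3}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell_s=\ell_f\zeta_3/\mu_3$. We have
$\nabla_xW(x,v)^\top f(x,u)\le-\mu_3z(z-\ell_s\|u-v\|)$. Evaluating this at
$x=s(u)$ shows that $s$ is $\ell_s$-Lipschitz.

Fix $t$, and let $v$ and $r$ be the center and radius of the smallest ball
containing $u[0,t]$. Put $w=\sqrt{W(x,v)}$ and $\bar w=\sqrt{d_3}\,\ell_sr$. On
$[0,t]$, whenever $w>\bar w$, we have $z\ge w/\sqrt{d_3}>\ell_sr$. Hence
$\dot w\le-\lambda(w-\bar w)$ there, with $\lambda=\mu_3/(2d_3)$. As a function
of $x$, $w$ is $\zeta_3/(2\sqrt{c_3})$-Lipschitz, and it is at most $\bar w$ at
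$s(u(0))$. Therefore
\[
\|x(t)-s(v)\|\le\frac{\zeta_3}{2c_3}e^{-\lambda t}\|x(0)-s(u(0))\|
+\sqrt{d_3/c_3}\,\ell_sr.
\]
It remains to note that $\|s(v)-s(u(t))\|\le\ell_sr$ and
$\|d(\omega)\|\le\ell_y\ell_g\|x-s(u)\|$.
\end{proof}

\section{The exact threshold}\label{sec:exact}

In this section, we show that $\kappa^\star$ is the threshold for the transient
gain, and we then estimate it.

\subsection{Sufficiency}

We will use two elementary facts. First, moving slowly back and forth along a
segment $[p,q]$ shows that
\begin{equation}\label{eq:segment}
\kappa(G)\le\frac{2\max_{u\in[p,q]}\|G(u)\|}{\|p-q\|},\qquad p\ne q.
\end{equation}
Second, along any Lipschitz curve, almost everywhere,
\begin{equation}\label{eq:energy}
2\frac{d}{dt}\tP(u)=\|\dot u+\nabla\tP(u)\|^2-\|\dot u\|^2-\|\nabla\tP(u)\|^2.
\end{equation}

\begin{theorem}\label{th:suff}
Let Assumptions~\ref{as:plant}, \ref{as:cost} and~\ref{as:eta} hold, with
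$\eta<\kappa^\star$.
\begin{itemize}
\item[(a)] Parts (a) and (b) of Theorem~\ref{th:main} hold for every admissible
gain.
\item[(b)] Suppose that $\nabla\tP$ is globally Lipschitz, and that
$\|\nabla\tP(u)\|\ge\mu_0\|u-u^\star\|$ for some $u^\star$, some $\mu_0>0$ and
all $u$. Then \eqref{eq:GES} holds for every admissible gain.
\item[(c)] Let $f,g$ be of class $C^1$, let $\Phi,h$ be of class $C^2$, and let
$\alpha>0$ be constant. Then $\Crit$ is finite. Each $\omega_c$ is hyperbolic,
and has as many unstable eigenvalues as $\nabla^2\tP(c)$ has negative ones. From
almost every initial condition, the solution converges exponentially to some
$\omega_c$ with $c$ a strict local minimizer of $\tP$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $a=\|d\|$, $\rho=\rad$ and $\Theta(u)=u$. Assumption~\ref{as:eta} gives
\eqref{eq:gauge} and Assumption~\ref{as:core}(i). With $G=\nabla\tP$, the defect
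of a path is at most $\sup a$. So Lemma~\ref{lem:close} gives
Assumption~\ref{as:core}(ii) with $\kappa=\kappa^\star$.

(b) Here $\Crit=\{u^\star\}$, so $u^\star$ is the unique minimizer, as at the
end of the proof of Theorem~\ref{th:main}. By Lemma~\ref{lem:close}, $M_\B$ is
independent of $\B$. If $\Lambda$ is the Lipschitz constant of $\nabla\tP$, then
$V:=\tP-\tP(u^\star)\le\frac\Lambda2\|u-u^\star\|^2$. Hence the PL inequality
holds with $\mu=\mu_0^2/\Lambda$, and $V\ge\frac\mu2\|u-u^\star\|^2$ by
Lemma~\ref{lem:PL}. By \eqref{eq:energy}, $\dot V\le-\mu V+a^2/2$ along paths.
This gives \eqref{eq:finite}, so Theorem~\ref{th:main}(c) applies.

(c) Let $c\in\Crit$ and $P=\nabla^2\tP(c)$. Applying \eqref{eq:segment} to short
segments centered at $c$ shows that all singular values of $P$ are at least
$\kappa^\star>0$. So $\Crit$ is discrete and compact, hence finite.

Let $A=\nabla_xf$, $B=\nabla_uf$ and $E=\nabla_xk$, all evaluated at $\omega_c$.
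Linearizing Assumption~\ref{as:eta} for the constant input $c$ gives
$\|e^{At}\|\le Me^{-\lambda t}$. Thus $A$ is Hurwitz, and $s$ is of class $C^1$
near $c$, with $S:=\nabla s(c)=-A^{-1}B$. For $\theta\in[0,1]$, consider
\begin{equation}\label{eq:lin}
\dot\xi=A\xi+Bv,\qquad\dot v=\alpha\bigl(-Pv+\theta E(\xi-Sv)\bigr).
\end{equation}
For $\theta=1$, this is the linearization of \eqref{eq:cl}. For $\theta=0$, its
eigenvalues are those of $A$ and $-\alpha P$. We show that no eigenvalue meets
the imaginary axis as $\theta$ varies.

A constant solution of \eqref{eq:lin} has $\xi=Sv$ and $Pv=0$, so it is zero. A
nonzero imaginary eigenvalue would give a sinusoidal solution, with
$v\not\equiv0$ because $A$ is Hurwitz. Let $r>0$ be the radius of the range of
$v$. Apply Assumption~\ref{as:eta} to the input $c+\varepsilon v(t)$ and the
initial state $s(c)+\varepsilon\xi(0)$. Dividing by $\varepsilon$ and letting
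$\varepsilon\to0^+$ gives
\[
\|E(\xi(t)-Sv(t))\|\le Me^{-\lambda t}\|\xi(0)-Sv(0)\|+\eta r.
\]
By periodicity, the first term on the right can be dropped. By \eqref{eq:lin},
the loop $t\mapsto c+\varepsilon v(t/\alpha)$ then has defect at most
$\varepsilon\eta r+o(\varepsilon)$, and radius $\varepsilon r$. Hence
$\kappa^\star\le\eta$, a contradiction.

This proves hyperbolicity and the eigenvalue count. If $P$ has a negative
eigenvalue, the stable manifold theorem shows that the initial conditions
attracted to $\omega_c$ form a null set. Otherwise, $c$ is a strict local
minimizer and $\omega_c$ is exponentially stable. The claim follows from (a).
\end{proof}

\subsection{Necessity}

The counterexample below consists of linear filters followed by a static
nonlinearity, a structure known from the approximation of systems with fading
memory \cite{boydchua}. We place the nonlinearity in the cost, so the plant is
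linear.

\begin{theorem}\label{th:nec}
Let $\varphi:\R^m\to\R$ have a locally Lipschitz gradient, let
$\eta>\kappa(\nabla\varphi)$, and let $\alpha>0$ be constant. There are a stable
linear plant and a cost $\Phi$ with locally Lipschitz gradient such that
$\tP=\varphi$, Assumption~\ref{as:eta} holds with this $\eta$, and \eqref{eq:cl}
has a nonconstant periodic solution.
\end{theorem}

\begin{proof}
It suffices to treat $\alpha=1$. For other gains, multiply the vector field of
the plant by $\alpha$.

\emph{Step 1: a loop with smooth forcing.} By \eqref{eq:kappa}, there is a
nonconstant loop $u_0$ on $[0,T]$ whose forcing
$d_0=\dot u_0+\nabla\varphi(u_0)$ satisfies $\|d_0\|_\infty<\eta\rad u_0[0,T]$.
Periodic mollification gives smooth $T$-periodic functions $d_j$, $j\ge1$, with
$d_j\to d_0$ in $L^1$ and $\|d_j\|_\infty\le\|d_0\|_\infty$. Let $\chi\ge0$ be
smooth, with unit integral and support in $(0,t_1)$, where $t_1<T$. Let $F_j(p)$
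be the value at time $T$ of the solution of
\[
\dot u=-\nabla\varphi(u)+d_j(t)+\chi(t)p,\qquad u(0)=u_0(0).
\]
By Gr\"onwall's inequality, on a small ball about $p=0$, the maps $F_j$ are
defined and continuous for $j=0$ and for large $j$, and $F_j\to F_0$ uniformly.

For $j=0$, the map $p\mapsto u(t_1)-p$ has Lipschitz constant at most
$\Lambda t_1e^{\Lambda t_1}$, where $\Lambda$ is a Lipschitz constant of
$\nabla\varphi$ near the loop. Fix $t_1$ so that this is less than $1$. Since
the flow from $t_1$ to $T$ is injective, so is $F_0$. An injective continuous
map has local degree $\pm1$, and $F_0(0)=u_0(0)$. Hence, for large $j$, there
are $p_j\to0$ with $F_j(p_j)=u_0(0)$.

Taking $j$ large, we obtain a nonconstant periodic function $\bar u$, a smooth
function $\bar d$, and $r>0$ such that
\[
\dot{\bar u}=-\nabla\varphi(\bar u)+\bar d,\qquad
\|\bar d\|_\infty\le\eta r,\qquad r<\rad\bar u(\R).
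\]
Note that $\dot{\bar u}$ is Lipschitz. From now on, $T$ is the least period of
$\bar u$. It is also a period of $\bar d$.

\emph{Step 2: the plant.} For an integer $\nu$, consider
\[
\dot x_j=j(u-x_j),\quad x_j\in\R^m,\quad j=1,\dots,\nu,\qquad y=x,
\]
so that $h(u)=s(u)=(u,\dots,u)$. For bounded measurable $w:\R_{\ge0}\to\R^m$,
let
\[
\mathcal L_\nu w=
\Bigl(\int_0^\infty je^{-j\theta}w(\theta)\,d\theta\Bigr)_{j=1}^{\nu}.
\]
If $\mathcal L_\nu w=0$ for all $\nu$, then $w=0$ almost everywhere. This
follows from Weierstrass' theorem in the variable $e^{-\theta}$.

Let $\mathcal W$ be the set of functions $z+w$, with $z\in\R^m$ constant,
$\|z\|\le r$ and $\|w\|_\infty\le r$. It is weak-$*$ sequentially compact in
$L^\infty$. So $\mathcal E=\mathcal L_\nu\mathcal W$ is a compact set containing
$0$. The periodic response of the plant to $\bar u$ is $s(\bar u)+\bar e$, where
\[
\bar e(t)=\mathcal L_\nu\bigl(\bar u(t-\cdot)-\bar u(t)\bigr).
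\]
We claim that each of the following properties holds for some $\nu$, and hence
for all larger $\nu$.
\begin{itemize}
\item \emph{$\bar e(t)\notin\mathcal E$ for all $t$.} Otherwise, compactness
gives one $t$ and one $w\in\mathcal W$ with $\bar e(t)=\mathcal L_\nu w$ for all
$\nu$. Then $\bar u(t-\cdot)-\bar u(t)\in\mathcal W$, so
$\rad\bar u(\R)\le r$, which is false.
\item \emph{$\dot{\bar e}(t)\ne0$ for all $t$.} Otherwise, there is $t$ with
$\mathcal L_\nu(\dot{\bar u}(t-\cdot)-\dot{\bar u}(t))=0$ for all $\nu$. Then
$\dot{\bar u}$ is constant, which is impossible for a nonconstant periodic
function.
\item \emph{$\bar e$ is injective on $\R/T\mathbb Z$.} By the previous property,
there is $\varepsilon>0$ such that a fixed number of components of $\bar e$
separate distinct points at distance less than $\varepsilon$. If injectivity
failed for all $\nu$, compactness would give $t,t'$ at distance at least
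$\varepsilon$ with $\bar e(t)=\bar e(t')$ for all $\nu$. Then
$\bar u(t-\cdot)-\bar u(t'-\cdot)$ is constant. Its mean is zero, so $t-t'$ is a
period, contradicting the choice of $T$.
\end{itemize}
Fix $\nu$ with all three properties.

\emph{Step 3: the cost.} The range $\Gamma$ of $\bar e$ is an embedded circle,
and $\dot{\bar e}$ is Lipschitz. Near a given $t$, the scalar function
$t'\mapsto\dot{\bar e}(t)^\top\bar e(t')$ has an inverse with Lipschitz
derivative. We can therefore cover $\Gamma$ by finitely many open sets $O_l$,
disjoint from $\mathcal E$, with the following property. Each $O_l$ carries a
real function $\vartheta_l$ with Lipschitz gradient such that
$\vartheta_l(\bar e(t))=t$ modulo $T$ whenever $\bar e(t)\in O_l$.

Choose smooth $\chi_l\ge0$, compactly supported in $O_l$, whose sum is at most
$1$ everywhere and equals $1$ on $\Gamma$. Define
$D(e)=\sum_l\chi_l(e)\,\bar d(\vartheta_l(e))$. Then $D$ and its Jacobian are
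Lipschitz, and
\[
\|D\|\le\eta r,\qquad D=0\text{ on }\mathcal E,\qquad D(\bar e(t))=\bar d(t).
\]
Let $\Phi(u,y)=\varphi(u)-u^\top D(y-h(u))$. Since $D(0)=0$, we have
$\tP=\varphi$. The terms containing $\nabla D$ cancel in the definition of $k$,
so
\[
k(x,u)=-\nabla\varphi(u)+D(x-s(u)).
\]
Hence $(s(\bar u)+\bar e,\bar u)$ is a nonconstant periodic solution of
\eqref{eq:cl}.

It remains to check Assumption~\ref{as:eta}. Along any solution of the plant,
$x(t)-s(u(t))$ differs from
\[
e^\circ(t)=\mathcal L_\nu\bigl(u((t-\cdot)_+)-u(t)\bigr)
\]
by at most $e^{-t}\|x(0)-s(u(0))\|$. Also,
$\|e^\circ(t)\|\le2\sqrt\nu\rad u[0,t]$. If $\rad u[0,t]\le r$, then
$e^\circ(t)\in\mathcal E$, so $D(e^\circ(t))=0$. Otherwise,
$\|D(e^\circ(t))\|\le\eta r\le\eta\rad u[0,t]$. Since $d(\omega)=D(x-s(u))$ and
$D$ is Lipschitz, the required estimates follow.
\end{proof}

Theorems~\ref{th:suff} and~\ref{th:nec} thus determine what can be guaranteed
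from $\tP$ and $\eta$ alone, apart from the case $\eta=\kappa^\star$. A
particular plant and cost may still converge when $\eta>\kappa^\star$, and
Theorem~\ref{th:main} may certify this with another gauge.

\subsection{Computing the threshold}

\begin{proposition}\label{prop:values}
Let $G$ be locally Lipschitz.
\begin{itemize}
\item[(a)] If $m=1$, then
$\kappa(G)=\inf_{p<q}\,2\max_{[p,q]}|G|\,/\,(q-p)$.
\item[(b)] If $G(u)=(G_1(u_1),\dots,G_l(u_l))$ and all $\kappa(G_j)>0$, then
$\kappa(G)\ge(\sum_j\kappa(G_j)^{-2})^{-1/2}$.
\item[(c)] If $\tP$ satisfies the hypotheses of Lemma~\ref{lem:PL}, then
$\kappa^\star\ge\mu$. This includes $\mu$-strongly convex $\tP$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) One inequality is \eqref{eq:segment}. For the other, take a loop with range
$[p,q]$ and defect $\delta$, and extend it periodically. If $|G(v)|>\delta$ for
some $v\in(p,q)$, then $\dot u$ has a fixed sign while $u$ is near $v$. But the
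loop crosses $v$ in both directions. So $|G|\le\delta$ on $[p,q]$.

(b) If a loop has defect $\delta$, its $j$-th block is a loop with defect at
most $\delta$. That block therefore has radius at most $\delta/\kappa(G_j)$.

(c) Let $V=\tP-\tP(u^\star)$. On a loop with defect $\delta$, \eqref{eq:energy}
gives $\dot V\le\delta^2/2-\mu V$. By periodicity, $V\le\delta^2/(2\mu)$. So
$\|u-u^\star\|\le\delta/\mu$ by Lemma~\ref{lem:PL}.
\end{proof}

For a general cost with finite critical set $\Crit=\{c_1,\dots,c_N\}$, we use
the following version of the PL inequality, with $\mu>0$:
\begin{equation}\label{eq:multi}
\text{for each $u$ there is $i$ such that}\quad
\|\nabla\tP(u)\|^2\ge\max\bigl\{\mu^2\|u-c_i\|^2,\ 2\mu|\tP(u)-\tP(c_i)|\bigr\}.
\end{equation}
This is a mild requirement. Let $\tP$ be of class $C^2$, with nonsingular
Hessian on $\Crit\neq\emptyset$, and suppose that
\[
\liminf_{\|u\|\to\infty}\frac{\|\nabla\tP(u)\|^2}{\|u\|^2+|\tP(u)|}>0.
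\]
Then $\Crit$ is finite, and \eqref{eq:multi} holds for some $\mu>0$. To see
this, use Taylor's formula near $\Crit$, the growth condition far away, and
compactness in between.

\begin{theorem}\label{th:N}
If $\nabla\tP$ is locally Lipschitz and \eqref{eq:multi} holds, then
\[
\kappa^\star\ge\frac{2\mu}{5N}.
\]
For every $m$, every $\mu>0$ and every odd $N$, there is such a function $\tP$,
with compact sublevel sets, for which $\kappa^\star\le\mu/N$.
\end{theorem}

\begin{proof}
A loop can gain height only near critical points, and elsewhere it must lose
height in order to move. We compare the two amounts.

Take a nonconstant loop with defect at most $\delta$, where $\delta>0$. Let
$r=\delta/\mu$, and define the closed sets
\[
Z_i=\bigl\{u:\|u-c_i\|\le r,\ |\tP(u)-\tP(c_i)|\le\mu r^2/2\bigr\}.
\]
By \eqref{eq:multi}, $\|\nabla\tP\|>\delta$ outside $Z=\bigcup_iZ_i$. There,
\eqref{eq:energy} and Young's inequality give
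\begin{equation}\label{eq:descent}
\frac{d}{dt}\tP(u)\le-\|\dot u\|\sqrt{\|\nabla\tP(u)\|^2-\delta^2}.
\end{equation}

Let $\Delta$ be the diameter of the loop. Pick points $p,q$ on it with
$\|p-q\|=\Delta$ and $\tP(p)\le\tP(q)$. Follow the periodically extended loop
from $p$ to $q$, over a compact time interval. When it first meets $Z$, say in
$Z_i$, delete the closed time interval up to its last visit to $Z_i$. Continue
from that time in the same way, using only the sets $Z_j$ not yet used. This
deletes at most $N$ intervals with disjoint interiors. Each of them starts and
ends in a single $Z_i$, so $\tP$ increases across it by at most $\mu r^2$. On
the set $\mathcal T$ of remaining times, $u\notin Z$. Since
$\tP(p)\le\tP(q)$, \eqref{eq:descent} yields
\begin{equation}\label{eq:budget}
\int_{\mathcal T}\|\dot u\|\sqrt{\|\nabla\tP(u)\|^2-\delta^2}\,dt\le N\mu r^2.
\end{equation}

Next we project onto the line through $p$ and $q$. Let
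\[
\pi(u)=\frac{(q-p)^\top(u-p)}{\Delta},\qquad
\gamma(z)=\min_i|z-\pi(c_i)|,\qquad
\psi(z)=\sqrt{(\gamma(z)^2-r^2)_+},
\]
and let $\Psi$ be a primitive of $\psi$. The function $\Psi\circ\pi$ is constant
on each $Z_i$, so its increment across each deleted interval is zero. Moreover,
$\|\nabla\tP(u)\|\ge\mu\gamma(\pi(u))$ by \eqref{eq:multi}. With
\eqref{eq:budget}, we get
\[
\int_0^\Delta\psi(z)\,dz=\Psi(\pi(q))-\Psi(\pi(p))
\le\int_{\mathcal T}\psi(\pi(u))\|\dot u\|\,dt\le Nr^2.
\]

The set $\{\gamma\le z\}$ has measure at most $2Nz$. So the increasing
rearrangement of $\gamma$ on $[0,\Delta]$ is at least $z\mapsto z/(2N)$. If
$\Delta\ge10Nr/3$, it would follow that
\[
\int_0^\Delta\psi(z)\,dz\ge2N\int_r^{5r/3}\sqrt{z^2-r^2}\,dz
=\Bigl(\frac{20}{9}-\ln3\Bigr)Nr^2>Nr^2,
\]
a contradiction. By Jung's theorem, the radius of the loop is therefore at most
$10Nr/(3\sqrt2)<5Nr/2$. This proves the lower bound.

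For the second claim, define a scalar function $\varphi$ by
$\varphi'(z)=(-1)^i\mu(z-2i)$, where $2i$ is a point of $\{0,2,\dots,2N-2\}$
nearest to $z$. Then $\varphi'$ is $\mu$-Lipschitz. Let
$\tP(u)=\varphi(u_1)+\frac\mu2\sum_{j\ge2}u_j^2$. This function has $N$ critical
points, and it has compact sublevel sets because $N$ is odd. It satisfies
\eqref{eq:multi} with a nearest critical point. Its gradient has norm at most
$\mu$ on the segment $[-1,2N-1]$ of the first axis. So \eqref{eq:segment} gives
$\kappa^\star\le\mu/N$.
\end{proof}

We obtain a nonconvex counterpart of the explicit test in \cite[Cor.~2]{BD}.

\begin{corollary}\label{cor:explicit}
Let Assumptions~\ref{as:plant} and~\ref{as:cost}, the hypotheses of
Proposition~\ref{prop:eta}, and \eqref{eq:multi} hold. If
\[
\mu>\frac{5N}{2}\,\frac{\ell_y\ell_g\ell_f\zeta_3}{\mu_3}
\Bigl(1+\sqrt{d_3/c_3}\Bigr),
\]
then, for every admissible gain, each solution of \eqref{eq:cl} converges
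exponentially to one of $\omega_{c_1},\dots,\omega_{c_N}$.
\end{corollary}

\begin{proof}
By \eqref{eq:eta} and Theorem~\ref{th:N}, $\eta<\kappa^\star$. By
\eqref{eq:multi}, the error bound holds near each $c_i$. Apply
Theorem~\ref{th:suff}(a).
\end{proof}

\section{Input constraints}\label{sec:constr}

Suppose now that the input must stay in a nonempty compact convex set $\U$. For
a stepsize $\beta>0$, we use the projected controller of \cite[Sec.~4]{BD}, with
its gain rescaled:
\begin{equation}\label{eq:proj}
\dot u=\alpha(t)\,k_\U(x,u),\qquad
k_\U(x,u)=\frac{\proj_\U(u+\beta k(x,u))-u}{\beta}.
\end{equation}
Let $G_\U(u)=-k_\U(s(u),u)$. Its zeros are the stationary points of $\tP$ over
$\U$.

\begin{corollary}
Let Assumptions~\ref{as:plant} and~\ref{as:eta} hold, let $\nabla\Phi$ be
locally Lipschitz, and let $\eta<\kappa(G_\U)$. For every admissible gain, each
solution of \eqref{eq:plant}, \eqref{eq:proj} with $u(0)\in\U$ keeps $u$ in
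$\U$. It converges to $(s(c),c)$ for some stationary point $c$ of $\tP$ over
$\U$.
\end{corollary}

\begin{proof}
By variation of constants, $u(t)$ is a weighted average of $u(0)$ and points of
$\U$. So $\U$ is invariant, both for \eqref{eq:proj} and for the flow
$\dot u=-G_\U(u)$. On $\U$, the variational inequality of the projection gives
$\nabla\tP^\top G_\U\ge\|G_\U\|^2$. Hence, from any point of $\U$, this flow
approaches the zeros of $G_\U$.

The projection is nonexpansive, so $k_\U$ and $G_\U$ are locally Lipschitz, and
$\|k_\U+G_\U\|\le\|d\|$. By Lemma~\ref{lem:close}, Assumption~\ref{as:core} holds
for $k_\U$, with the gauge used in Theorem~\ref{th:suff} and
$\kappa=\kappa(G_\U)$. These are the only facts about $k$ and $\nabla\tP$ used
in Steps~1 and~2 of the proof of Theorem~\ref{th:main}. Those steps therefore
apply to $k_\U$ and $G_\U$.
\end{proof}

If $\U$ is a box and $\tP$ is separable, Proposition~\ref{prop:values}(a),(b)
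can be used to bound $\kappa(G_\U)$.

\section{Examples}\label{sec:ex}

\subsection{Linear plant with a double-well input cost}\label{sec:ex1}

Take the plant $\dot x=Ax+Bu+B_ww$, $y=Cx$ of \cite[Sec.~5.1]{BD}, where $w$ is
a constant unknown disturbance and
\[
A=\begin{bmatrix}-1&10\\-10&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
B_w=\begin{bmatrix}1\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Its impulse response is $e^{-t}\sin10t$, which changes sign, so the plant is not
monotone. We have $h(u)=Hu+\frac{11}{101}w$, with $H=\frac{10}{101}$. Let
$\Phi(u,y)=\Phi_u(u)+y^2$, where $\Phi_u'(u)=u/2-\operatorname{sat}(u)$ and
$\operatorname{sat}$ is the projection onto $[-1,1]$. For $w=0$, $\tP$ has three
critical points.

The gradient error is $d=-2H(y-h(u))$. For any $v\in\R$,
\begin{align*}
y(t)-h(u(t))={}&Ce^{At}\bigl(x(0)-s(u(0))\bigr)-H(u(t)-v)\\
&+\int_0^\infty e^{-\theta}\sin(10\theta)\bigl(u((t-\theta)_+)-v\bigr)\,d\theta.
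\end{align*}
The $L^1$ norm of the impulse response is $H\coth(\pi/20)$. Taking $v$ to be the
midpoint of $u[0,t]$, we find that Assumption~\ref{as:eta} holds with
\[
\eta=2H^2\bigl(1+\coth(\pi/20)\bigr)<0.146.
\]
For every $w$, $\tP'$ has three affine pieces, with slopes of modulus at least
$\frac12-2H^2>0.48$. So $\{|\tP'|\le\delta\}$ has measure at most
$6\delta/0.48$, and Proposition~\ref{prop:values}(a) gives
$\kappa^\star\ge0.16$. By Theorem~\ref{th:suff}(a), all solutions converge to
critical points, for every disturbance and every admissible gain. No
regularization is needed.

Now choose $w$ such that $2Hh(3)=-\frac12$. Then
$\tP'(u)=\Phi_u'(u)-\frac12+2H^2(u-3)$. We have $\Phi_u'\le\frac12$ for $u\le3$,
and $\Phi_u'\ge\frac12$ for $u\ge3$. Hence $|\tP'(u)|\ge2H^2|u-3|$, and
$u^\star=3$ is the only critical point. Theorem~\ref{th:suff}(b) gives global
exponential stability for every gain, which is the conclusion of
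\cite[Thm.~1]{BD}.

Yet no functions $V_x$, $V_u$ satisfy the hypothesis of that theorem. Indeed,
$k(s(3),-1)=0$. At this point, the second inequality in \eqref{eq:BD} would read
$0\le-\mu_2V_u(-1)<0$.

\subsection{Exponentially many critical points}

Let $\tP(u)=\frac14\sum_{j=1}^m(u_j^2-1)^2$, which has $3^m$ critical points. We
apply Proposition~\ref{prop:values}(a) to $G(z)=z^3-z$.

For $\delta\ge2/(3\sqrt3)$, the set $\{|G|\le\delta\}$ is an interval $[-r,r]$
with $r\ge2/\sqrt3$. Then $\delta/r=r^2-1\ge\frac13$, with equality at the
smallest such $\delta$. For smaller $\delta>0$, the set consists of three
intervals $[p,q]$. Each of them has $2\delta/(q-p)=|p^2+pq+q^2-1|>\frac13$. So
$\kappa(G)=\frac13$, and $\kappa^\star\ge1/(3\sqrt m)$ by
Proposition~\ref{prop:values}(b).

Consider any smooth plant and cost that have this steady-state cost and satisfy
Assumptions~\ref{as:plant} and~\ref{as:eta} with $\eta<1/(3\sqrt m)$. By
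Theorem~\ref{th:suff}(c), for every constant gain and almost every initial
condition, the input converges to one of the $2^m$ minimizers.

\section{Conclusion and research directions}\label{sec:concl}

Neither convexity nor uniqueness of the critical point is needed for the OFO
gradient controller to converge at every gain. Under our standing assumptions,
it is enough that the transient gain be smaller than the loop modulus of the
steady-state cost. No larger threshold is valid in terms of these two data.

Several questions remain open. We have not settled the borderline case
$\eta=\kappa^\star$, the best constant in Theorem~\ref{th:N}, or necessity under
input constraints. Moreover, the cost built in Theorem~\ref{th:nec} is tailored
to the plant. Larger thresholds may hold for narrower classes, such as convex
output costs or monotone plants, and the freedom to choose the gauge in
Theorem~\ref{th:main} offers one way to look for them.

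\end{document}
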